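\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,bm}

\newtheorem{Assumption}{Assumption}
\newtheorem{Prop}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}

\renewcommand{\P}{\bm{P}}
\newcommand{\C}{\bm{C}}
\newcommand{\E}{\bm{E}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\X}{\bm{X}}
\newcommand{\x}{\bm{x}}
\newcommand{\va}{\bm{a}}
\newcommand{\one}{\bm{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\minimize}{minimize}

\title{Anchor-Free Correlated Topic Modeling:\\ Identifiability by Sign Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In topic modeling, the word-word correlation matrix can determine the topics even when there are no anchor words. Huang, Fu and Sidiropoulos proved that minimizing the determinant of the topic correlation matrix recovers the topics whenever they are sufficiently scattered. Their proof, like all later ones that we know of, cites Hadamard's inequality for its central step. This paper gives a self-contained proof in three short paragraphs. The central step becomes a single application of the parallelogram law, and no determinant inequality, orthogonalization or eigenvalue argument is needed. We also show that the theorem gives back Hadamard's inequality in full, so the citation that we remove carried the difficulty of the earlier proofs.
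\end{abstract}

\section{Introduction}

Given a text corpus, a topic model explains each document as a mixture of a few probability mass functions (PMFs) on the vocabulary \cite{blei}. Before interpreting these PMFs, one would like to know that the data determine them. Early guarantees of this kind required each topic to have an \emph{anchor word}, which no other topic uses \cite{donoho,arora}.

In 2016, Huang, Fu and Sidiropoulos \cite{hfs} showed that second-order statistics suffice under the weaker \emph{sufficiently scattered} condition. Their proof relates a competing factorization to the true one by a change of basis, bounds the determinant of this change of basis by Hadamard's inequality, and examines the case of equality. The same scheme has since been used for nonnegative matrix factorization (NMF) \cite{fhs}, Tucker decompositions \cite[Theorem~4.2]{saha}, and latent action models \cite[Lemma~A.2]{schur}. The leanest version that we know is that of Saha \emph{et al.} \cite{saha}, which avoids the preliminary rank lemma of \cite{hfs} but retains the Hadamard step.

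\paragraph{Contributions.}
Our main contribution is a proof of \cite[Theorem~1]{hfs}, at full strength, that needs neither Hadamard's inequality nor the matrix theory behind it. We keep the change of basis from \cite{hfs}. We then use the fact that the matrices with $|\det|\geq1$ are closed under multiplication, and multiply by the one nearest to the origin, with random signs. A secondary result, on which the proof does not depend, shows that the earlier appeal to Hadamard's inequality was not merely an appeal to an easy special case.

\section{Background}

Consider $F$ topics on a vocabulary of $V$ words. The word-word correlation matrix is modeled as \cite{arora,hfs}
\begin{equation}\label{eq:model}
\P=\C\E\C^T,\qquad \C\geq\bm0,\qquad \C^T\one=\one,
\end{equation}
where the columns of $\C\in\R^{V\times F}$ are the topics and $\E\in\R^{F\times F}$ records their correlations. We do not require $\E$ to be symmetric, nonnegative or semidefinite. Throughout, $\bm e_f$ is the $f$th coordinate vector, and $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.

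Anchor words make the cone $\{\x:\C\x\geq\bm0\}$ equal to the nonnegative orthant. The following condition, which is Assumption~2 of \cite{hfs} written out, allows the cone to be larger.

\begin{Assumption}[sufficiently scattered]\label{as:ss}
For every $\x\in\R^F$ with $\C\x\geq\bm0$, (i) $\|\x\|\leq\one^T\x$, and (ii) equality holds exactly when $\x$ is a nonnegative multiple of some $\bm e_f$.
\end{Assumption}

Conditions of this type originate in work on plain NMF \cite{hss} and on volume minimization \cite{fmhs,lin}; see \cite{gl} for a comparison of the variants. In \cite{hfs,fhs,saha}, part (i) is combined with Hadamard's inequality, which says that a square matrix $\B$ with columns $\bm b_j$ satisfies
\begin{equation}\label{eq:hadamard}
|\det\B|\leq\prod_j\|\bm b_j\|.
\end{equation}
The usual proofs of \eqref{eq:hadamard} go through Gram--Schmidt triangularization, the spectral theorem with the arithmetic-geometric mean inequality, an induction on minors, or the concavity of $\log\det$ \cite{hj,browne,mo}. We will use none of these.

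\section{Anchor-Free Identifiability by Sign Averaging}

\subsection{Problem Formulation}

The identification criterion of \cite{hfs} is
\begin{equation}\label{eq:criterion}
\minimize_{\tilde\C\in\R^{V\times F},\,\tilde\E\in\R^{F\times F}}~|\det\tilde\E|,\qquad
\text{subject to}~~\P=\tilde\C\tilde\E\tilde\C^T,~~\tilde\C^T\one=\one,~~\tilde\C\geq\bm0,
\end{equation}
and the result to be proved is the following.

\begin{Theorem}[Huang, Fu and Sidiropoulos]\label{thm:main}
Suppose that \eqref{eq:model} holds, that ${\rm rank}(\P)=F$, and that $\C$ is sufficiently scattered. Then the optimal solutions of \eqref{eq:criterion} are exactly the pairs $(\C\bm\varPi,\,\bm\varPi^T\E\bm\varPi)$, where $\bm\varPi$ is a permutation matrix.
\end{Theorem}

The complete proof is in Section~\ref{sec:proof} of the supplementary material. In words, a competing solution has the form $\C\A$, where the columns of $\A$ have length at most one. If the competitor is at least as good as the ground truth, then multiplication by $\A$ does not decrease $|\det|$. But if some column of $\A$ had length less than one, then flipping the signs of rows at random and multiplying by $\A$ would bring any invertible matrix closer to the origin in mean square. This is impossible for the matrix that is already closest to the origin subject to $|\det|\geq1$. So all columns have length one, and Assumption~\ref{as:ss} identifies them as coordinate vectors.

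\subsection{Comparison with Earlier Proofs}

The first and last paragraphs of our proof follow \cite{hfs}. As in \cite[Theorem~4.2 and Corollary~4.2.1]{saha}, we read the ranks of the factors directly from $\P$, and we treat any feasible point that is no worse than the ground truth.

The difference is the middle paragraph, which takes the place of Hadamard's inequality together with its proof. Its ingredients are classical. The averaging identity is the generalized parallelogram law. Choosing an extremal matrix for a determinant and a norm is familiar from Auerbach's lemma, John's ellipsoid theorem \cite{john}, and variational proofs of \eqref{eq:hadamard}. Sign changes also occur in the convexity proof of \eqref{eq:hadamard}, where a Gram matrix is averaged to its diagonal and the concavity of $\log\det$ is applied (cf.\ \cite{mo}). We have not seen the combination used here. Its advantage is that the quantity being averaged is just a sum of squares, and the extremal matrix never has to be identified: we only need that its rows are nonzero.

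The saving is thus in the whole argument, including what is cited. If \eqref{eq:hadamard} is granted for free, the proof in \cite{saha} is no longer than ours. The next statement explains why we count the proof of \eqref{eq:hadamard} as part of the work.

\begin{Prop}\label{prop:converse}
Let $\B\in\R^{n\times n}$ be invertible, with all columns of norm less than one. For every sufficiently large $k$, there is a model satisfying the hypotheses of Theorem~\ref{thm:main}, with $F=kn+1$ and $\E=\bm I$, for which \eqref{eq:criterion} has a feasible point of objective value $(kn+1)|\det\B|^{-2k}$.
\end{Prop}

The construction is in Section~\ref{sec:converse}. For this model, Theorem~\ref{thm:main} says that the optimal value is one, so $|\det\B|^{2k}\leq kn+1$. Letting $k\to\infty$, as in the standard power trick, gives $|\det\B|\leq1$, and rescaling the columns yields \eqref{eq:hadamard}. Hence any proof of Theorem~\ref{thm:main} also proves Hadamard's inequality for all real square matrices.

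\begin{Remark}
The proof also covers the weaker scattering condition of \cite{fmhs}, in which (ii) is replaced by the requirement that every orthogonal $\bm Q$ with $\C\bm Q\geq\bm0$ be a permutation matrix. Its middle paragraph shows that if a matrix has $|\det|\geq1$ and columns of norm at most one, then all its columns have norm one. Apply this first to $\A$, and then to $\A$ with the column $\va_f$ replaced by $\va_f-t\va_g$, where $g\neq f$ and $t=\va_f^T\va_g$. The determinant is unchanged and the new column has squared norm $1-t^2$, so $t=0$. Thus $\A$ is orthogonal, and $\C\A\geq\bm0$ makes it a permutation matrix.
\end{Remark}

\section{Conclusion}

We gave a self-contained proof that determinant minimization identifies sufficiently scattered topics. Beyond the basic rules for ranks and determinants, it uses only the parallelogram law and the fact that a nonempty closed set in Euclidean space has a point nearest to the origin.

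\appendix
\begin{center}
\Large Supplementary Material
\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $(\C_\star,\E_\star)$ be feasible, with $|\det\E_\star|\leq|\det\E|$. Since ${\rm rank}(\P)=F$, the matrix $\E$ is invertible, and the columns of $\C$ and those of $\C_\star$ are two bases of the range of $\P$. Write $\C_\star=\C\A$. Cancelling $\C$ and $\C^T$ in the two factorizations of $\P$ gives $\E=\A\E_\star\A^T$, so $|\det\A|\geq1$. Each column $\va_f$ of $\A$ satisfies $\C\va_f\geq\bm0$ and $\one^T\va_f=\one^T\C\va_f=1$, so $\|\va_f\|\leq1$ by Assumption~\ref{as:ss}(i).

In the nonempty closed set of $F\times F$ matrices with $|\det|\geq1$, choose $\X$ of least norm. Its rows $\x_f^T$ are nonzero. For every $\bm s\in\{\pm1\}^F$, the product $\A\,{\rm Diag}(\bm s)\X=\sum_f s_f\va_f\x_f^T$ belongs to the same set. The cross terms in its squared norm cancel when we average over $\bm s$, so
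\[
\sum_f\|\x_f\|^2=\|\X\|^2
\leq\frac1{2^F}\sum_{\bm s}\Big\|\sum_f s_f\va_f\x_f^T\Big\|^2
=\sum_f\|\va_f\|^2\|\x_f\|^2 .
\]
As $\|\va_f\|\leq1$ and $\x_f\neq\bm0$, this forces $\|\va_f\|=1$ for every $f$.

Now $\|\va_f\|=\one^T\va_f=1$, so each $\va_f$ is a coordinate vector by Assumption~\ref{as:ss}(ii). Being invertible, $\A$ is a permutation matrix $\bm\varPi$, and $(\C_\star,\E_\star)=(\C\bm\varPi,\bm\varPi^T\E\bm\varPi)$. Conversely, all such pairs are feasible with objective value $|\det\E|$, so they are exactly the optimal solutions. \hfill{\bf Q.E.D.}

\section{Proof of Proposition~\ref{prop:converse}}\label{sec:converse}

Let $F=kn+1$, let $\bm U$ be a reflection taking $\bm e_F$ to $\one/\sqrt F$, and put
\[
\A=\bm U\begin{bmatrix}\bm I_k\otimes\B&\bm0\\ F^{-1/2}\one^T&F^{-1/2}\end{bmatrix}.
\]
Then $(\det\A)^2=|\det\B|^{2k}/F$. Since $\one^T\bm U=\sqrt F\,\bm e_F^T$, each column $\va_f$ sums to one. Moreover, $\|\va_f\|^2\leq\max_j\|\bm b_j\|^2+1/F<1$ for large $k$.

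Let $\mathcal Q$ be the cone generated by $\bm e_1,\ldots,\bm e_F,\va_1,\ldots,\va_F$. Every finitely generated cone is defined by finitely many homogeneous linear inequalities (the Minkowski--Weyl theorem \cite[Section~19]{rock}), so $\mathcal Q=\{\x:\bm G\x\geq\bm0\}$ for some matrix $\bm G$. Set
\[
\C=\begin{bmatrix}\epsilon\bm G\\ \one^T-\epsilon\one^T\bm G\end{bmatrix}.
\]
Each of the $2F$ generators sums to one, so for small $\epsilon>0$ the last row of $\C$ is positive on all of them. Then $\{\x:\C\x\geq\bm0\}=\mathcal Q$. In particular $\C\geq\bm0$, because every $\bm e_f$ lies in $\mathcal Q$. Also, $\C^T\one=\one$ by construction.

Any $\x\in\mathcal Q$ can be written as $\bm u+\A\bm v$ with $\bm u,\bm v\geq\bm0$, and
\[
\|\x\|\leq\|\bm u\|+\sum_f v_f\|\va_f\|\leq\one^T\bm u+\one^T\bm v=\one^T\x .
\]
Equality holds throughout exactly when $\bm v=\bm0$ and $\bm u$ has at most one nonzero entry. Thus $\C$ is sufficiently scattered. If $\C\x=\bm0$, then $\|\x\|\leq\one^T\x=\one^T\C\x=0$, so $\C$ and $\P=\C\C^T$ have rank $F$. Finally, $(\C\A,\A^{-1}\A^{-T})$ is feasible for \eqref{eq:criterion}, with objective value $(\det\A)^{-2}=F|\det\B|^{-2k}$. \hfill{\bf Q.E.D.}

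\end{document}
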